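# Sharp Generalization Performance of Regularized Ranking With a Given Number of Gaussian Scales

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Chen, Lan, and Pan proposed least square regularized ranking in a sum of $l$ Gaussian reproducing kernel Hilbert spaces. Their learning rate is slower than $m^{-1/6}$ in the sample size $m$, and their bound does not show what an additional scale gains. We prove an error bound that treats each scale separately. Under their assumption, it raises the exponent from $\beta/(2\beta+4)$ to $\beta$. We then determine the effect of the number of scales. For $\alpha$-Hölder targets on $[0,1]^d$, compare the error of the algorithm with the minimax error for the same input distribution. With optimal tuning, the worst ratio is $m^{d/(d+l(2\alpha+d))}$, up to logarithmic factors that are uniform in $l$. The lower bound holds simultaneously for all widths, weights, and regularization parameters, on a distribution where $l+1$ scales achieve a nearly parametric rate.**

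***Index Terms*—Gaussian kernel, generalization performance, lower bound, multiscale kernel, ranking, reproducing kernel Hilbert space (RKHS).**

## I. Introduction

Regularized kernel methods are a standard way to learn a score function for ranking. Zhou *et al.* [18] introduced multiscale least square regularized ranking (MLSRRank), whose hypothesis space is a sum of Gaussian RKHSs with widths $\mu_1<\dots<\mu_l$. Their error bound [18, Th. 2] contains the term $(l\mu_1^{-2(d+1)}/m)^{1/2}$. When the regularization error is $O(\lambda^\beta)$ with $0<\beta<1$, their rate [18, Th. 3] has an exponent below $\beta/(2\beta+4)$.

Sharper results are now known for a single kernel. Zhao *et al.* [17] and Guo *et al.* [2] obtained capacity-dependent rates for least square ranking with a fixed kernel. For regression with one Gaussian of varying width, Hamm and Steinwart [3] proved the rate $m^{-2\alpha/(2\alpha+s)}\ln^{d+1}m$ for targets of smoothness $\alpha$ and inputs of box-counting dimension $s$. Lei and Shi [7] developed a corresponding theory for pairwise Gaussian ranking. Rates governed by the local mass of the input distribution are known for nearest neighbors [6] and for Lipschitz least squares [11].

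These results do not say how much several scales improve on one. Xu *et al.* [15] reported a better regression rate in a sum space by balancing upper bounds, and Hangelbroek and Ron [4] studied nonlinear approximation by Gaussians of many widths. A statistical separation also needs a lower bound for every tuning of the smaller model. This is delicate, because an exponentially small regularization parameter lets a Gaussian of fixed width attain Sobolev minimax rates [8]. We know of no earlier result that determines the dependence on $l$, for ranking or for regression.

This paper makes three contributions, all for the least square loss.

1) We bound the error of MLSRRank through the masses of the cubes at each scale. Under the assumption of [18, Th. 3], this gives the rate $m^{-\beta}$ (Theorem 1 and Corollary 1).
2) We give $l$ explicit scales for which the error is within a factor $m^{\theta_l}$, up to logarithms, of the minimax error of every input distribution (Theorem 2). Here
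$$\theta_l=\frac{d}{d+l(2\alpha+d)}.$$
3) We prove that no tuning of $l$ scales improves this exponent, even if it uses the sample and the true distribution (Theorems 3 and 4). Thus each additional scale gains a power of $m$.

Section II describes the algorithm, and Section III states the results. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Multiscale Regularized Ranking Algorithm

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,M]$. Any compact input set can be rescaled into $\mathcal X$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is drawn independently from a distribution $\rho$ with input marginal $\nu$ and regression function $f_\rho$. The ranking risk and its empirical version are
$$\mathcal E(f)=E\big(y-y'-f(x)+f(x')\big)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1{m^2}\sum_{i,j}\big(y_i-y_j-f(x_i)+f(x_j)\big)^2 .$$
The function $f_\rho$ minimizes $\mathcal E$, and the excess error is
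$$\mathcal R(f):=\mathcal E(f)-\mathcal E(f_\rho)=2\operatorname{Var}_\nu(f-f_\rho).$$

### A. Multiscale Least Square Regularized Ranking

Let $K_t(x,x')=\exp(-|x-x'|^2/\mu_t^2)$, with RKHS $(\mathcal H_t,\|\cdot\|_t)$ on $\mathbb R^d$. (In [18] the distance is printed without the square, but the text and the covering estimate used there refer to this kernel.) For weights with $\min_t\upsilon_t=1$, put
$$\|f\|_\oplus^2=\min\Big\{\sum_{t=1}^l\upsilon_t\|f_t\|_t^2: f=\sum_{t=1}^l f_t\Big\}.$$
The sum space $\mathcal H_\oplus$ with this norm is the RKHS of $K=\sum_tK_t/\upsilon_t$ [1]. Write $\kappa^2=\sum_t1/\upsilon_t\le l$. MLSRRank and its regularization error are
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\oplus}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_\oplus^2\},\qquad D(\lambda)=\min_{f\in\mathcal H_\oplus}\{\mathcal R(f)+\lambda\|f\|_\oplus^2\}.$$
Since $\mathcal E_{\mathbf z}$ is twice an empirical variance, $f_{\mathbf z}$ and an offset $b\in\mathbb R$ jointly minimize
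$$\sum_{i}(y_i-f(x_i)-b)^2+\tau\|f\|_\oplus^2,\qquad \tau=m\lambda/2. \tag{1}$$

### B. Properties of Gaussian Spaces

We use the following standard facts (see [13] for the last one). Let $p_\mu$ be the density of $N(0,2\mu^{-2}I)$. The RKHS of width $\mu$ consists of the real functions $f(x)=\int e^{i\zeta\cdot x}\varphi(\zeta)p_\mu(\zeta)d\zeta$ with finite norm
$$\|f\|^2=\int|\varphi|^2p_\mu=\frac{(\pi\mu^2)^{-d/2}}{(2\pi)^{d}}\int|\hat f(\zeta)|^2e^{\mu^2|\zeta|^2/4}d\zeta. \tag{2}$$
By Cauchy–Schwarz, the $k$th derivative in any unit direction satisfies
$$|\partial^kf(x)|\le(2/\mu)^k\sqrt{k!}\,\|f\|. \tag{3}$$
For every point $a$ and multi-index $\gamma$,
$$\big\|(x-a)^\gamma e^{-|x-a|^2/\mu^2}\big\|^2=\gamma!\,(\mu^2/2)^{|\gamma|}. \tag{4}$$

## III. Generalization Error Analysis

We first bound the error for arbitrary $\rho$. Let $\mathcal L_K$ be the integral operator of $K$ on $L^2(\nu)$, and let $\mathcal N(\lambda)=\operatorname{tr}\mathcal L_K(\mathcal L_K+\lambda)^{-1}$. Put $A=1+\kappa^2/(m\lambda)$.

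The first proposition adapts known regression arguments to ranking. Its bound in expectation uses the leave-one-out method of Zhang [16] and of Mourtada and Rosasco [9]. Appendix A contains the proof.

*Proposition 1:* Let $\Lambda=D(\lambda)+M^2(1+\mathcal N(\lambda))/m$ and $0<\delta<1$. For an absolute constant $C$, we have $E\mathcal R(f_{\mathbf z})\le CA^2\Lambda$. With confidence $1-\delta$, we have $\mathcal R(f_{\mathbf z})\le CA^4\ln^4(2m/\delta)\Lambda$.

In place of covering numbers, we measure the capacity of each scale as follows.

*Definition 1:* Let $\mathcal Q(h)$ be the partition of $\mathbb R^d$ into the cubes $h(n+[0,1)^d)$, $n\in\mathbb Z^d$. Let $\psi(a)=a$ for $0\le a\le1$ and $\psi(a)=(1+\ln a)^d$ for $a>1$. The capacity of scale $t$ is
$$\Psi_t=\sum_{Q\in\mathcal Q(\mu_t)}\psi(a_Q),\qquad a_Q=\frac{\nu(Q)}{\lambda\upsilon_t}.$$

*Proposition 2:* $\mathcal N(\lambda)\le C_d\sum_t\Psi_t$, where $C_d$ depends only on $d$.

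This is proved in Appendix B. The two propositions give our general bound.

***Theorem 1:*** For every $\rho$, every number of scales, and all widths, weights, and $\lambda>0$,
$$E\mathcal R(f_{\mathbf z})\le C_dA^2\Big\{D(\lambda)+\frac{M^2}{m}\Big(1+\sum_{t=1}^l\Psi_t\Big)\Big\}.$$
With confidence $1-\delta$, the same bound holds for $\mathcal R(f_{\mathbf z})$ with $A^4\ln^4(2m/\delta)$ in place of $A^2$.

For $\lambda=1/m$ we have $A\le1+l$ and $a_Q\le m$. Hence
$$\Psi_t\le(1+\ln m)^d\sum_{Q\in\mathcal Q(\mu_t)}\min\{1,a_Q\}\le(1+\ln m)^d(1+1/\mu_t)^d. \tag{5}$$

*Corollary 1:* Fix the kernels, and assume $D(\lambda)\le c_\beta\lambda^\beta$ with $0<\beta<1$. For $\lambda=1/m$, we have $E\mathcal R(f_{\mathbf z})\le Cm^{-\beta}$. With confidence $1-\delta$,
$$\mathcal R(f_{\mathbf z})\le C\min\{\delta^{-1},\ln^4(2m/\delta)\}\,m^{-\beta}.$$
Here $C$ is independent of $m$ and $\delta$.

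*Remark 1:* The algorithm and the assumption are those of [18, Th. 3]. The exponent $\beta$ is familiar from ridge regression (compare [9], [16]). We do not treat the other admissible losses allowed in [18, Th. 2].

We now turn to the number of scales. Fix $\alpha,B>0$. Let $\|g\|_{C^\alpha}$ be the usual Hölder norm on $\mathbb R^d$. It bounds all derivatives of order at most $\lceil\alpha\rceil-1$, and the Hölder constants of exponent $\alpha+1-\lceil\alpha\rceil$ of those of the highest order. Unless stated otherwise, the constants $c,C,m_0$ below depend only on $d,\alpha,B,M$. In particular, they do not depend on $l$ or $\nu$.

*Definition 2:* Let $\mathcal P(\nu)$ consist of the distributions on $\mathcal X\times\mathcal Y$ with marginal $\nu$ for which $f_\rho$ is a constant plus a function $g$ with $\|g\|_{C^\alpha}\le B$. The minimax error of $\nu$ is
$$\mathcal R_m^*(\nu)=\inf_{\tilde f}\sup_{\rho\in\mathcal P(\nu)}E\mathcal R(\tilde f),$$
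where $\tilde f$ ranges over all estimators, including those that know $\nu$. The *price of $l$ scales* is
$$\Pi_l(m)=\inf\ \sup_\nu\ \sup_{\rho\in\mathcal P(\nu)}\frac{E\mathcal R(f_{\mathbf z})}{\mathcal R_m^*(\nu)+1/m}.$$
The infimum is over all rules that choose at most $l$ widths, their weights, and $\lambda$ from the sample.

The term $1/m$ is included because $\mathcal R^*_m$ vanishes for a point mass. For upper bounds we use the tuning
$$\mu_1<\dots<\mu_l<\mu_{l+1}:=1,\qquad \upsilon_t=\mu_{t+1}^{-2\alpha},\qquad\lambda=1/m. \tag{6}$$
Note that the weight of each scale is set by the next coarser width. The following estimate is proved in Appendix C.

*Proposition 3:* Under (6), every $\rho\in\mathcal P(\nu)$ satisfies
$$D(\lambda)\le C\mu_1^{2\alpha}\,\nu(\mathcal X\setminus\{0\})+\frac Cm\Big(\sum_t\Psi_t^{1/2}\Big)^2.$$

If also $\kappa^2\le C$, then Theorem 1 gives
$$E\mathcal R(f_{\mathbf z})\le C\mu_1^{2\alpha}\,\nu(\mathcal X\setminus\{0\})+\frac Cm\Big\{1+\Big(\sum_t\Psi_t^{1/2}\Big)^2\Big\}. \tag{7}$$

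The next proposition links such sums to the minimax error. It is proved in Appendix D, together with Theorem 2.

*Proposition 4:* For every $\nu$ and $0<h\le1$,
$$\Theta(h):=\sum_{Q\in\mathcal Q(h)}\min\{1,m\nu(Q)h^{2\alpha}\}\le C\big(m\mathcal R_m^*(\nu)+1\big).$$

From now on, $L=\lceil\ln m\rceil$. We shall use $\theta_l\le1/(l+1)$.

***Theorem 2:*** Let $1\le l\le\ln m$ and $r=m^{\theta_l(1/d+1/(2\alpha))}$. Use (6) with $\mu_t=r^{t-l-1}$. Then, for every $\nu$ and every $\rho\in\mathcal P(\nu)$,
$$E\mathcal R(f_{\mathbf z})\le Cl^2L^d\,m^{\theta_l}\big(\mathcal R_m^*(\nu)+1/m\big).$$

The converse is proved in Appendix E.

***Theorem 3:*** Let $m\ge m_0$, and let $l\ge1$ satisfy $m^{\theta_l}\ge L^{16d}$. There are $\nu$ and $\rho\in\mathcal P(\nu)$ with the following properties.

1) With $l+1$ suitable deterministic scales, $E\mathcal R(f_{\mathbf z})\le CL^{d+7}/m$ for every distribution in $\mathcal P(\nu)$.
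2) With probability at least $1-2/m$ under $\rho$,
$$\mathcal R(f_{\mathbf z})\ge cL^{-12d-2}\,\frac{m^{\theta_l}}{m}$$
holds simultaneously for all choices of at most $l$ widths, all weights, and all $\lambda>0$.

Combining the two theorems gives the main result.

***Theorem 4:*** For all $m\ge m_0$ and all $l\ge1$,
$$cL^{-22d}\,m^{\frac{d}{d+l(2\alpha+d)}}\le\Pi_l(m)\le CL^{d+2}\,m^{\frac{d}{d+l(2\alpha+d)}}.$$

*Proof:* The upper bound is Theorem 2 when $l\le\ln m$. For larger $l$, use $l'=\lfloor\ln m\rfloor$ scales and note that $m^{\theta_{l'}}\le e$.

If $m^{\theta_l}\ge L^{16d}$, the lower bound follows from Theorem 3, since $13d+9\le22d$. Otherwise, take $\nu$ uniform. Proposition 4 with $h=m^{-1/(2\alpha+d)}$ gives $\mathcal R_m^*(\nu)\ge1/m$ for large $m$. Hence $\Pi_l(m)\ge1/2$, which suffices. ∎

*Remark 2:* Part 2 of Theorem 3 covers cross validation and every other data-dependent tuning. By (1), it also applies to ridge regression with an offset and any positive combination of $l$ Gaussian kernels. As usual for minimax lower bounds, the distribution depends on $m$.

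## IV. Examples

### A. A Few Scales

Table I lists $\theta_l$ for Lipschitz targets. For example, let $d=2$. There are distributions on which every single Gaussian has error at least $m^{-2/3}$, while two Gaussians achieve $m^{-1}$, up to logarithms. The target in this construction oscillates at different scales in different regions. It is thus a nonflat function of the kind that motivated [15] and [18].

TABLE I. The exponent $\theta_l$ for $\alpha=1$

| | $l=1$ | $l=2$ | $l=3$ |
|---|---|---|---|
| $d=1$ | 1/4 | 1/7 | 1/10 |
| $d=2$ | 1/3 | 1/5 | 1/7 |
| $d\to\infty$ | 1/2 | 1/3 | 1/4 |

### B. A Growing Number of Scales

By Theorem 4, $\Pi_{l_m}(m)$ is bounded by a power of $\ln m$ if and only if $l_m\ge c\ln m/\ln\ln m$ for some $c>0$ and all large $m$.

Bound (7) can also be free of logarithms. Let $s>0$, and suppose that at most $C_0h^{-s}$ cubes of $\mathcal Q(h)$ have positive mass, for each $h\le1$. Use (6) with $\mu_t=2^{t-l-1}$ and $l=\lceil(\log_2m)/(2\alpha)\rceil$. Put $h=m^{-1/(2\alpha+s)}$.

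For $0<p\le1$ we have $\psi(a)\le C_pa^p$, so Hölder's inequality gives
$$\Psi_t\le Ch^{-s}(\mu_t/h)^{2\alpha p-s(1-p)}.$$
Take $p=1$ when $\mu_t\le h$. Otherwise, take a fixed $p$ that makes the exponent negative. Summing the two geometric series in (7) yields
$$E\mathcal R(f_{\mathbf z})\le Cm^{-2\alpha/(2\alpha+s)},$$
where $C$ now also depends on $C_0$ and $s$. For Hölder targets, this is the rate of [3] without the factor $\ln^{d+1}m$, and the tuning does not use $s$.

## V. Conclusion

A scale-by-scale analysis improves the learning rate of MLSRRank and shows that the price of using $l$ Gaussian scales is $m^{\theta_l}$, up to logarithms. Two questions remain open.

1) *Logarithmic Factors:* The powers of $\ln m$ in Theorem 4 have not been optimized.
2) *Other Losses:* Our proofs use the quadratic structure of (1). We do not know the price of $l$ scales for the hinge ranking loss.

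## Appendix A: Proof of Proposition 1

Write $K_x=K(x,\cdot)$. Since $K\ge0$, we have $\|K_x-K_{x'}\|_\oplus^2\le2\kappa^2$. Also, $\mathcal N(\lambda/s)\le s\mathcal N(\lambda)$ for $s\ge1$.

*Bound in expectation.* Draw $n=m+1$ points and solve (1) on them, keeping $\tau=m\lambda/2$. Let $G$ be the Gram matrix, $J=\mathbf 1\mathbf 1^T/n$, and $G_c=(I-J)G(I-J)$. The fitted values are $Sy$, where
$$S=J+G_c(G_c+\tau)^{-1},\qquad0\preceq S\preceq I.$$
For a response vector $u$, the minimum value of (1) is $u^T(I-S)u$.

Take $u$ to be the $i$th unit vector, with minimizer $f$ and residuals $r_j$. For $j\ne i$ we have $1=r_i-r_j+f(x_i)-f(x_j)$. Cauchy–Schwarz gives
$$1\le(2+2\kappa^2/\tau)(1-S_{ii})\le4A(1-S_{ii}).$$

Now let $u_i=f_\rho(x_i)$ and $\varepsilon=y-u$. Let $F^{(i)}$ be the fit, including the offset, that omits point $i$. Replacing $y_i$ by $F^{(i)}(x_i)$ makes the full fit equal to $F^{(i)}$. Therefore
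$$(1-S_{ii})\big(F^{(i)}(x_i)-u_i\big)=-((I-S)u)_i+\sum_{j\ne i}S_{ij}\varepsilon_j .$$
Given the inputs, the $\varepsilon_j$ are independent and centered, with variance at most $M^2/4$. Exchangeability, $(I-S)^2\preceq I-S$, and $S^2\preceq S$ give
$$E\mathcal R(f_{\mathbf z})\le\frac{32A^2}{n}E\Big[u^T(I-S)u+\frac{M^2}4\operatorname{tr}S\Big].$$
Inserting the minimizer of $D(\lambda)$ and its best constant offset shows that $Eu^T(I-S)u\le nD(\lambda)/2$.

The eigenvalues of $G_c$ are dominated by those of $G$. The matrix $G/n$ has the same nonzero eigenvalues as $n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, and $X\mapsto\operatorname{tr}X(X+s)^{-1}$ is concave. By Jensen's inequality,
$$E\operatorname{tr}S\le1+\mathcal N(\tau/n)\le1+4\mathcal N(\lambda).$$
This proves the first claim.

*Bound in probability.* Let $\Phi=K_x-K_{x'}$, and let $U$ denote the average over sample pairs $i\neq j$. Put
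$$\Sigma=E\,\Phi\otimes\Phi,\quad\hat\Sigma=U(\Phi\otimes\Phi),\quad\gamma=\frac{m\lambda}{m-1},\quad T=\Sigma+\gamma.$$
Let $f_\gamma$ attain $D(\gamma)\le2D(\lambda)$, and put $\xi=(y-y'-\langle f_\gamma,\Phi\rangle)\Phi$. The normal equations give
$$(\hat\Sigma+\gamma)(f_{\mathbf z}-f_\gamma)=U\xi-E\xi. \tag{8}$$
Using $\|f_\gamma\|_\oplus^2\le2D(\lambda)/\lambda$ and $\Sigma\preceq2E\,K_x\otimes K_x$, we get
$$\|T^{-1/2}\xi\|^2\le\frac{2\kappa^2}\lambda\Big(2M^2+\frac{8\kappa^2D(\lambda)}\lambda\Big)=:H^2,$$
$$E\|T^{-1/2}\xi\|^2\le M^2\mathcal N(\lambda)+\frac{4\kappa^2D(\lambda)}\lambda=:\sigma^2 .$$

Now let $n=\lfloor m/2\rfloor$. Bernstein's inequality in Hilbert space [12, Lemma 2] says that a mean of $n$ independent copies of $T^{-1/2}\xi$ is within $2H\ln(2/\delta)/n+\sigma\sqrt{2\ln(2/\delta)/n}$ of its expectation, with confidence $1-\delta$. Its deviation therefore has subexponential Orlicz norm at most $C(H/n+\sigma/\sqrt n)$. The statistic $U$ is an average of such means over permutations of the sample [5], so it obeys the same norm bound. Thus, with confidence $1-\delta/2$,
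$$\|T^{-1/2}(U\xi-E\xi)\|^2\le CA^2\ln^2(4/\delta)\Lambda .$$

Let $\hat\Sigma_0$ be the mean of $\Phi\otimes\Phi$ over $n$ disjoint pairs. Since $\langle\hat\Sigma f,f\rangle=\frac2{m-1}\sum_i(f(x_i)-\bar f)^2$, we have $\hat\Sigma_0\preceq2\hat\Sigma$. We use [10, Lemma 3.6]: for $n$ independent copies of a vector of squared norm at most $2\kappa^2$, and $s\ge(18\kappa^2/n)\ln(2n/\delta)$, the inequality $\Sigma+s\preceq2(\hat\Sigma_0+s)$ holds with confidence $1-\delta/2$. (It is trivial when $s>\|\Sigma\|$.)

Take $s=\gamma+(18\kappa^2/n)\ln(2n/\delta)$. Then $T\preceq(4s/\gamma)(\hat\Sigma+\gamma)$, and $4s/\gamma\le CA\ln(2m/\delta)$. By (8),
$$\|T^{1/2}(f_{\mathbf z}-f_\gamma)\|^2\le CA^4\ln^4(2m/\delta)\Lambda.$$
Finally, $\mathcal R(f_{\mathbf z})\le2\mathcal R(f_\gamma)+2\|T^{1/2}(f_{\mathbf z}-f_\gamma)\|^2$. ∎

## Appendix B: Proof of Proposition 2

For $Q\in\mathcal Q(\mu_t)$, let $k_Q=\lceil\ln a_Q\rceil$ if $a_Q>1$, and $k_Q=0$ otherwise. Let $V\subset L^2(\nu)$ be spanned by the functions $\mathbf 1_Qp$ with $\deg p<k_Q$, over all scales and cubes. Let $P$ be the orthogonal projection onto $V^\perp$. Splitting the trace between $V$ and $V^\perp$ gives
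$$\mathcal N(\lambda)\le\dim V+\sum_t\frac{\operatorname{tr}P\mathcal L_{K_t}P}{\lambda\upsilon_t}.$$
Here $\operatorname{tr}P\mathcal L_{K_t}P=\sum_e\|Pe\|_{L^2(\nu)}^2$, where $e$ runs over an orthonormal basis of $\mathcal H_t$.

On each $Q\in\mathcal Q(\mu_t)$, subtract from $e$ its Taylor polynomial of degree less than $k_Q$ at the center of $Q$. This does not change $Pe$. A point of $Q$ is within $\sqrt d\mu_t/2$ of the center. By (3), the remainder at that point is a linear functional on $\mathcal H_t$ of squared norm at most $d^{k_Q}/k_Q!$. Parseval's identity gives
$$\mathcal N(\lambda)\le\sum_t\sum_{Q\in\mathcal Q(\mu_t)}\Big(k_Q^d+a_Q\frac{d^{k_Q}}{k_Q!}\Big).$$
The summand equals $a_Q$ if $a_Q\le1$. Otherwise it is at most $(1+\ln a_Q)^d+e^{ed}$. ∎

## Appendix C: Proof of Proposition 3

Let $g$ be as in Definition 2. Choose a real even Schwartz function $\eta$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $\eta_\mu=\mu^{-d}\eta(\cdot/\mu)$. All moments of $\eta$ of positive order vanish, so Taylor's formula gives $\|g-\eta_\mu*g\|_\infty\le C\mu^\alpha$.

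Write $g=g_0+\dots+g_l$, where
$$g_0=g-\eta_{\mu_1}*g,\qquad g_t=(\eta_{\mu_t}-\eta_{\mu_{t+1}})*g\quad(0<t<l),\qquad g_l=\eta_{\mu_l}*g.$$
Then $\|g_t\|_\infty\le C\mu_{t+1}^\alpha$ for all $t$. In particular,
$$\operatorname{Var}_\nu g_0\le\int(g_0-g_0(0))^2d\nu\le C\mu_1^{2\alpha}\nu(\mathcal X\setminus\{0\}).$$

Fix $t\ge1$ and write $\mu=\mu_t$. We cut $g_t$ off outside the cubes that carry enough mass. For each $Q\in\mathcal Q(\mu)$ with $a_Q>1$, take its neighborhood of radius $\mu\sqrt{\ln a_Q}$. Let $U$ be the union of these neighborhoods. Its volume is at most $2^d\mu^d\Psi_t$. Put
$$G(x)=(\pi\mu^2)^{-d/2}e^{-|x|^2/\mu^2},\qquad\chi=\mathbf 1_U*G,\qquad f_t=g_t\chi .$$
We have $0\le\chi\le1$ and $\int Ge^{|x|^2/(2\mu^2)}=2^{d/2}$. By Markov's inequality, $1-\chi\le2^{d/2}a_Q^{-1/2}$ on each cube with $a_Q>1$. Since $a_Q=m\nu(Q)\mu_{t+1}^{2\alpha}$,
$$\|g_t-f_t\|_{L^2(\nu)}^2\le\frac Cm\sum_Q\min\{1,a_Q\}\le\frac{C\Psi_t}m. \tag{9}$$

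The bounded function $g_t$ has its spectrum in the ball of radius $2/\mu$. By the Paley–Wiener and Phragmén–Lindelöf theorems, it is entire, with $|g_t(x+iy)|\le\|g_t\|_\infty e^{2|y|/\mu}$. Directly from its definition, $|\chi(x+iy)|\le\chi(x)e^{|y|^2/\mu^2}$. Since $U$ is bounded, $\chi$ has Gaussian decay. A contour shift then shows that $f_t(\cdot+iy)$ has Fourier transform $e^{-y\cdot\zeta}\hat f_t(\zeta)$.

Let $Y\sim N(0,\mu^2I/8)$, so that $Ee^{-2Y\cdot\zeta}=e^{\mu^2|\zeta|^2/4}$. By (2) and Plancherel's theorem,
$$\|f_t\|_t^2=(\pi\mu^2)^{-d/2}E\!\int|f_t(x+iY)|^2dx\le\frac{\|g_t\|_\infty^2\operatorname{vol}(U)}{\mu^d}\,Ee^{4|Y|/\mu+2|Y|^2/\mu^2}.$$
The last expectation is finite and depends only on $d$. Hence $\upsilon_t\|f_t\|_t^2\le C\Psi_t$. To finish, insert $f=\sum_{t\ge1}f_t$ in the definition of $D(\lambda)$, and apply the triangle inequality and (9). ∎

## Appendix D: Proofs of Proposition 4 and Theorem 2

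Here and in Appendix E we use an elementary fact. Let $\phi$ be smooth and compactly supported. A sum of functions $\pm\delta\,\phi((x-x_0)/h)$ with disjoint supports, each with its own $x_0$, $h\le1$, and $0\le\delta\le c_0h^\alpha$, has $C^\alpha$ norm at most $C_\phi c_0$.

*Proof of Proposition 4:* Write $sQ$ for the concentric dilate of a cube $Q$. Sort the cubes of $\mathcal Q(h)$ by their indices modulo $5$. Keep the cubes of positive mass in a class that carries at least $5^{-d}\Theta(h)$ of the sum. Their dilates $5Q$ are disjoint.

Start from such a cube $Q_0=Q$. If $\nu(3Q_j)>6^d4^\alpha\nu(Q_j)$, split $3Q_j$ into $6^d$ cubes with half the side of $Q_j$, and let $Q_{j+1}$ be the heaviest. Then $\nu(Q_{j+1})>4^\alpha\nu(Q_j)$ and $5Q_{j+1}\subset5Q_j$. The masses grow geometrically, so the process stops. The final cube $Q'$ has side $h_Q\le h$ and satisfies
$$3Q'\subset5Q,\qquad\nu(3Q')\le C\nu(Q'),\qquad\nu(Q')h_Q^{2\alpha}\ge\nu(Q)h^{2\alpha}.$$

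Let $0\le\phi_Q\le1$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $Q'$ and supported in $3Q'$. For signs $\sigma_Q$, put
$$f_\sigma=\frac M2+\sum_Q\sigma_Q\delta_Q\phi_Q,\qquad\delta_Q=c_0\min\{h_Q^\alpha,(m\nu(Q'))^{-1/2}\}.$$
Let $y\in\{0,M\}$ have conditional mean $f_\sigma(x)$. For small $c_0$, these distributions lie in $\mathcal P(\nu)$, and $M/4\le f_\sigma\le3M/4$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cm\delta_Q^2\nu(3Q')\le Cc_0^2\le1/2$. The total variation distance is then at most $1/2$. Assouad's argument [14, Sec. 2.7] gives, for every estimator $F$,
$$\max_\sigma E\|F-f_\sigma\|_{L^2(\nu)}^2\ge\frac14\sum_Q\delta_Q^2\nu(Q')\ge\frac{c\,\Theta(h)}m .$$
Given a ranking estimator $\tilde f$, take $F=\tilde f-\int\tilde f\,d\nu+\bar y$, where $\bar y$ is the mean label. Then $E\|F-f_\rho\|^2_{L^2(\nu)}\le E\mathcal R(\tilde f)/2+M^2/(4m)$. The claim follows. ∎

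*Proof of Theorem 2:* Put $\Gamma=m^{\theta_l}$. Since $1/\theta_l=1+l(2\alpha+d)/d$, we have $\mu_1^{2\alpha}=\Gamma/m$. Also $r^{2\alpha}\ge m^{1/(l+1)}\ge e^{1/2}$, so $\kappa^2\le3$.

Fix $t$, and let $h=\mu_t\lfloor\Gamma^{1/d}\rfloor\le1$. Then $\mu_{t+1}^{2\alpha}\le4^\alpha\Gamma h^{2\alpha}$. Each $W\in\mathcal Q(h)$ is a union of at most $\Gamma$ cubes of $\mathcal Q(\mu_t)$. Therefore
$$\sum_{Q\subset W}\min\{1,a_Q\}\le\min\{\Gamma,\ m\nu(W)\mu_{t+1}^{2\alpha}\}\le4^\alpha\Gamma\min\{1,m\nu(W)h^{2\alpha}\}.$$
By (5) and Proposition 4, $\Psi_t\le CL^d\Gamma(m\mathcal R_m^*(\nu)+1)$. Now apply (7). ∎

## Appendix E: Proof of Theorem 3

We construct $l+1$ blocks of atoms. To learn a block, the algorithm will need a width in a window belonging to that block, and the windows will be disjoint. Kernels with extremely weak penalties require a separate argument.

By rescaling $y$ and $B$, assume $M=1$. Throughout, $m\ge m_0$. The hypothesis implies $l+1\le L$.

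### Step 1: The distribution

Let $k=L^2$ and $q=\lfloor m^{\theta_l/d}L^{-12}\rfloor\ge L^4$. For $0\le j\le l$, define
$$v_0=L^{-6},\quad h_j=v_jq^{-d/(2\alpha)},\quad u_j=h_j/q,\quad v_{j+1}=u_jL^{-6},\quad \bar n_j=L^2v_j^{-2\alpha}.$$
Let $o_j=(\frac14+\frac j{2L})(1,\dots,1)$. *Block* $j$ consists of the atoms
$$o_j+iv_je_1+u_js,\qquad0\le i\le k,\quad s\in\{0,\dots,q-1\}^d,$$
each of mass $\bar n_j/m$. Fixing $i$ gives a *cluster*, whose side is less than $h_j\le v_j/4$. Fixing $s$ gives a *row* of $k+1$ equally spaced atoms.

There are at most $2L^3$ clusters in all. The blocks lie in $[1/4,3/4]^d$ and are at least $1/(4L)$ apart in every coordinate. Their total mass is at most
$$\frac{2L^3q^d\bar n_l}m=\frac{2L^{5+12\alpha(l+1)}q^{d+l(2\alpha+d)}}m\le2L^{-19}.$$
Complete $\nu$ by spreading mass $m^{-2}$ uniformly on $\mathcal X$ and putting the remaining mass at the origin. An atom of block $j$ is at distance at least $u_j$ from every other atom.

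Let $\phi$ be smooth, equal to $1$ on $[-1/4,1/4]^d$, and supported in $(-1/2,1/2)^d$. Set
$$f_\rho(x)=\frac12+c_0\sum_{j=0}^l\sum_{i=0}^k(-1)^iv_j^\alpha\,\phi\Big(\frac{x-o_j-iv_je_1}{v_j}\Big).$$
Let $y=f_\rho(x)+\varepsilon$, where $\varepsilon=\pm1/4$ is an independent fair sign. For small $c_0$, we have $\rho\in\mathcal P(\nu)$.

### Step 2: Proof of part 1

Use (6) with the $l+1$ widths $h_l<\dots<h_0$, and write $h_{-1}=1$. Then $\kappa^2\le2$. For the width $h_j$, the sum
$$\sum_{Q\in\mathcal Q(h_j)}\min\{1,m\nu(Q)h_{j-1}^{2\alpha}\}$$
is subadditive in $\nu$. A cluster of a block $i\ge j$ meets at most $2^d$ cubes. A cluster of a block $i<j$ contributes at most $q^d\bar n_ih_i^{2\alpha}=L^2$. The origin and the uniform part together contribute at most $2$.

By (5), every capacity is therefore at most $CL^{d+5}$. Similarly, $h_l^{2\alpha}\nu(\mathcal X\setminus\{0\})\le CL^5/m$. Part 1 follows from (7).

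### Step 3: An event that does not depend on the tuning

Let $n_a$ be the number of sample points at the atom $a$, and let $Z_a$ be the sum of their noises. For a row $a_0,\dots,a_k$ of block $j$, define
$$\Delta f=2^{-k}\sum_{i=0}^k(-1)^i\binom kif(a_i).$$
This functional annihilates constants. With the supremum taken along the segment containing the row,
$$|\Delta f|\le\max_i|f(a_i)|,\qquad|\Delta f|\le(v_j/2)^k\sup|\partial_1^kf|,\qquad\Delta f_\rho=c_0v_j^\alpha=\frac{c_0L}{\sqrt{\bar n_j}}. \tag{10}$$
Call the row *good* if $\Delta Z\le-\sqrt{\bar n_j}/(12L)$. Consider the following conditions.

- All sample points are atoms. This fails with probability at most $1/m$.
- Every atom satisfies $m\nu\{a\}/2\le n_a\le2m\nu\{a\}$. By Chernoff's bound, this fails with probability at most $2me^{-L^2/8}$.
- The mean noise satisfies $\bar\varepsilon^2\le L/m$. By Hoeffding's inequality, this fails with probability at most $2e^{-8L}$.
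- Every block has at least $q^d/48$ good rows.

To check the last condition, fix inputs that satisfy the second. Then $\Delta Z$ is a Rademacher sum with variance $\sigma^2\ge\bar n_j/(32(k+1))\ge\bar n_j/(64L^2)$ and fourth moment at most $3\sigma^4$. Symmetry and the Paley–Zygmund inequality give $P(\Delta Z\le-\sigma/\sqrt2)\ge1/24$. The rows are conditionally independent, so the last condition fails with probability at most $Le^{-q^d/192}$.

All four conditions hold with probability at least $1-2/m$. The rest of the proof is deterministic on this event.

Fix any tuning with at most $l$ scales. We may assume $\mathcal R(f_{\mathbf z})\le1$, since otherwise there is nothing to prove. Let $F=b+\sum_tf_t$ solve (1), and put $e=F-f_\rho$. The equation for $b$ says that the sample mean of $e$ is $\bar\varepsilon$. By the second condition, the sample variance of $e$ is at most $2\operatorname{Var}_\nu e$. Therefore
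$$m\mathcal R(f_{\mathbf z})\ge\sum_an_ae(a)^2-L .$$
It is enough to prove the following statement:
$$\text{in some block, every good row has an atom with }n_ae(a)^2\ge c/L^2. \tag{11}$$
Indeed, (11) and $q\ge L^4$ give $m\mathcal R(f_{\mathbf z})\ge cq^d/L^2$, which is part 2.

Put $w_t=1/(\tau\upsilon_t)$, and let $r_a=Z_a-n_ae(a)$ be the sum of the residuals at $a$. The normal equations and comparison with $F=0$ give
$$f_t=w_t\sum_ar_aK_t(a,\cdot),\qquad\|f_t\|_t^2\le mw_t,\qquad\sum_a|r_a|\le m. \tag{12}$$
Call $t$ *light* if $w_t\le e^{L^2}$, and *heavy* otherwise. Call a quantity *negligible* if its absolute value is at most $m^Ce^{-cL^2}$, uniformly in the tuning.

### Step 4: Heavy scales

*Lemma 1:* If $t$ is heavy, at least one of the following holds.

(a) The residual sum $r_a$ is negligible for every atom $a$ of block $0$.

(b) Uniformly on $\mathcal X$, the function $f_t$ differs negligibly from a polynomial of degree less than $N=\lceil L^3/u_0\rceil$.

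*Proof:* Write $\mu=\mu_t$, $u=u_0$, and $\omega=\ln w_t>L^2$. Note that $\ln(1/u)\le CL$. Fix $a$ in block $0$.

Suppose that some $g\in\mathcal H_t$ has $\|g\|_t\le e^{\omega/4}$ and differs negligibly, on the atoms, from the indicator of $a$. By (12),
$$\Big|\sum_{a'}r_{a'}g(a')\Big|=\frac{|\langle f_t,g\rangle_t|}{w_t}\le\sqrt m\,e^{-\omega/4},$$
so $r_a$ is negligible. Put $\sigma=u/L$ and $\Omega=3L/\sigma$. We construct such a $g$ in three cases, using the tail bound
$$\int_{|\zeta|>R}p_\mu\le2^{d/2}e^{-\mu^2R^2/8}. \tag{13}$$

*Case 1: $\mu\le\sigma$.* Take $g=K_t(a,\cdot)$. It has norm $1$ and is at most $e^{-L^2}$ at the other atoms.

*Case 2: $\mu>\sigma$ and $\omega\ge\mu^2\Omega^2/2$.* Take
$$g(x)=\int_{|\zeta|\le\Omega}e^{i\zeta\cdot(x-a)}p_\sigma(\zeta)d\zeta.$$
By (13), it differs negligibly from $e^{-|x-a|^2/\sigma^2}$. By (2),
$$\|g\|_t^2\le\sup_{|\zeta|\le\Omega}p_\sigma/p_\mu\le e^{\mu^2\Omega^2/4}\le e^{\omega/2}.$$

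*Case 3: $\omega\ge4u^{-1}\ln(1+\mu u^{-2})$.* Take
$$g(x)=e^{-|x-a|^2/\mu^2}\prod_{i=1}^d\prod_z\Big(1+\frac{x^{(i)}-a^{(i)}}{a^{(i)}-z}\Big),$$
where $z$ runs over the $i$th coordinates of atoms, omitting the value $a^{(i)}$. This function equals $1$ at $a$ and $0$ at all other atoms. The number of factors is $n\le d(2L^3q+1)\le1/u$, and every denominator has absolute value at least $u$. Expanding the product and using (4) gives
$$\|g\|_t\le(1+\mu\sqrt n/u)^n\le e^{\omega/4}.$$

In each of these cases, (a) holds. Suppose that none applies, and put $R=4\sqrt\omega/\mu$. Since Cases 1 and 2 fail, $R\le3\Omega=9L^2/u$.

In the integral representation of $f_t$, discard the frequencies $|\zeta|>R$. On the remaining ones, replace $e^{i\zeta\cdot x}$ by its Taylor polynomial of degree less than $N$. By Cauchy–Schwarz and (13), the error on $\mathcal X$ is at most
$$\sqrt m\,e^{\omega/2}\Big\{2^{d/4}e^{-\omega}+\big(e\sqrt d\,R/N\big)^N\Big\}.$$
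We use the failure of Case 3 to bound the last power.

- If $\mu\le e^{L^2}$, then $\omega\le8L^2/u\le N$ and $e\sqrt dR/N\le1/e$.
- If $\mu>e^{L^2}$, then $\omega\le8u^{-1}\ln\mu\le(N/2)\ln\mu$. The definition of $R$ then gives $e\sqrt dR/N\le\mu^{-1/2}$.

In both situations the power is at most $e^{-\omega}$. The error is thus at most $C\sqrt me^{-\omega/2}$, which proves (b). ∎

Suppose that (a) holds for some heavy scale. On a good row of block $0$,
$$\Delta(ne)=\Delta Z-\Delta r\le-\sqrt{\bar n_0}/(24L).$$
Since $n_a\le2\bar n_0$, the first inequality in (10) gives (11).

We may therefore assume that every heavy scale satisfies (b). Let $H$ be the sum of the heavy $f_t$. We claim that
$$\Delta H\text{ is negligible on every row of every block }j\ge1. \tag{14}$$

On $\mathcal X$, the function $H$ differs negligibly from a polynomial $P$ of degree less than $N$. The uniform part of $\nu$ and the bound $\mathcal R(f_{\mathbf z})\le1$ give $\|f_{\mathbf z}-f_\rho-b'\|_{L^2(\mathcal X,dx)}\le m$ for some constant $b'$. By (12), each light $f_t$ is bounded by $\sqrt me^{L^2/2}$. Expanding in tensor Legendre polynomials, we obtain
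$$\sup_{\mathcal X}|P-b'|\le N^d\|P-b'\|_{L^2(\mathcal X,dx)}\le N^d\big(m+2+L\sqrt me^{L^2/2}\big)\le e^{L^2}.$$
Bernstein's inequality for a univariate polynomial $p$ of degree at most $N$ states that $|p'(x)|\le(N/\delta)\sup_{[x-\delta,x+\delta]}|p|$. Applying it $k$ times with $\delta=1/(4k)$ gives $|\partial_1^kP|\le(4kN)^ke^{L^2}$ on $[1/4,3/4]^d$.

For $j\ge1$ we have $v_j\le u_0L^{-6}$. Hence, by (10),
$$|\Delta P|\le(2kNv_j)^ke^{L^2}\le(4e/L)^{L^2}.$$
This proves (14).

### Step 5: A block that no scale serves

The windows $I_j=(u_j/(2L),\,3Lv_j)$, $0\le j\le l$, are disjoint. If there is no heavy scale, one of these $l+1$ windows contains no width, and $H=0$. If there is a heavy scale, there are at most $l-1$ light ones, so one of $I_1,\dots,I_l$ contains no light width.

In either case, there is a block $j$ on whose rows $\Delta H$ is negligible, and for which every light scale is of one of two kinds.

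- *Coarse: $\mu_t\ge3Lv_j$.* By (3), (10), and (12),
$$|\Delta f_t|\le\sqrt{mw_t}\,(v_j\sqrt k/\mu_t)^k\le\sqrt m\,e^{L^2/2}3^{-L^2}.$$
- *Fine: $\mu_t\le u_j/(2L)$.* By (12), every atom $a$ of the block satisfies
$$|f_t(a)-w_tr_a|\le me^{-3L^2}.$$

Both bounds are negligible. Let $W\ge0$ be the sum of $w_t$ over the fine light scales. On every row of block $j$, the quantity $\Delta F-W\Delta r$ is then negligible.

Substitute $F=f_\rho+e$ and $r=Z-ne$. Up to a negligible term,
$$\Delta\big((1+Wn)e\big)=W\Delta Z-\frac{c_0L}{\sqrt{\bar n_j}} .$$
On a good row, the noise term and the bias term on the right have the same sign. Since $\bar n_j\le m$, the negligible term is less than half the bias term. Thus
$$\big|\Delta\big((1+Wn)e\big)\big|\ge\frac{W\sqrt{\bar n_j}}{12L}+\frac{c_0L}{2\sqrt{\bar n_j}}\ge\frac{c\,(1+2W\bar n_j)}{L\sqrt{\bar n_j}}.$$
Since $n_a\le2\bar n_j$, some atom of the row has $|e(a)|\ge c/(L\sqrt{\bar n_j})$. Since $n_a\ge\bar n_j/2$, this proves (11), and with it the theorem. ∎
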